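# One Hidden Neuron per Qubit: A Short Construction of Boltzmann Machines for Stabilizer Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Jia, Wu and Guo proved that the code states of any stabilizer code have exact, efficiently computable restricted Boltzmann machine (RBM) representations. We give a short proof by induction on the number of qubits. Some qubit of a stabilizer state can always be measured in such a way that one hidden neuron undoes the measurement. For $n$ qubits, this yields a network with at most $n$ hidden neurons in time $O(n^3)$. Every weight is $0$ or $i\pi$, and every bias is an integer multiple of $i\pi/2$.

## I. Introduction

A state of $n$ qubits has $2^n$ amplitudes, so the classical study of many-body systems depends on compressed descriptions. Carleo and Troyer [1] introduced the restricted Boltzmann machine (RBM) for this purpose, which raised the question of which states a small RBM describes exactly. Early answers covered the toric code and cluster states [2] and graph states [3].

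Zhang, Jia, Wu and Guo [4] settled the question for all stabilizer codes. They put the check matrix in standard form and derive a formula for the amplitudes, consisting of parity constraints and a quadratic phase. They then convert each quadratic term into a hidden neuron with a gadget from Ref. [3]. The network has $O(n^2)$ hidden neurons. Lu, Gao and Duan [5] independently obtained an $O(n^2)$ bound by combining the same gadget with the structure theorem for stabilizer amplitudes [6]. Pei and Clark [7] lowered the count to $n-1$, using local Clifford equivalence to graph states, tensor network identities and a compact representation of Jastrow states. That representation locks hidden neurons to visible ones, which corresponds to a limit of diverging RBM weights.

Each of these proofs first describes the whole state and then translates the description into a network. In this work, one inductive step replaces both stages. It uses the pigeonhole principle and an identity for two anticommuting Pauli operators. No amplitude formula, graph state or gadget is needed, and zeros and phases of the wave function are handled by the same equation. We obtain the full result of Ref. [4], and we reach the count of Ref. [7] with finite parameters (computational basis vectors are given $n$ neurons).

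Several ingredients are familiar. Hidden neurons that test a parity appear in Refs. [2, 4, 5], and Ref. [8] applies diagonal gates by adding hidden neurons. The update of a stabilizer group under measurement is Gottesman's [9], and such a measurement is known to act on the state as a Pauli rotation; see, e.g., Proposition 2.2 of Ref. [10]. For states without zero amplitudes, our final formula is a counterpart of the triangular factorization of symmetric binary matrices in Ref. [11]. Our contribution is to choose the measurement so that a *diagonal* operator reverses it.

Section II fixes notation and states the problem. Section III proves the inductive step. Section IV iterates it, accounts for size and running time, and gives two examples. Section V discusses open questions.

## II. Preliminary Notions

An RBM with visible neurons $\mathbf v\in\{0,1\}^n$ and $M$ hidden neurons defines the amplitudes

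$$
\psi_{\rm RBM}(\mathbf v)=\exp\Big(\sum_j a_jv_j\Big)\prod_{\mu=1}^{M}\Big[1+\exp\Big(b_\mu+\sum_j W_{j\mu}v_j\Big)\Big], \tag{1}
$$

where the biases $a_j,b_\mu$ and weights $W_{j\mu}$ are complex numbers. It *represents* $|\psi\rangle=\sum_{\mathbf v}\psi(\mathbf v)|\mathbf v\rangle$ if $\psi_{\rm RBM}$ is a nonzero multiple of $\psi$. States are left unnormalized.

A Pauli operator is $\alpha\,\sigma_1\otimes\cdots\otimes\sigma_n$ with $\alpha\in\{\pm1,\pm i\}$ and $\sigma_j\in\{I,X,Y,Z\}$. It *flips* qubit $j$ if $\sigma_j\in\{X,Y\}$. A Pauli operator that flips no qubit is diagonal, of the form $D=\gamma Z^{\mathbf z}=\gamma Z_1^{z_1}\cdots Z_n^{z_n}$. In that case $I+D$ multiplies the amplitude at $\mathbf v$ by

$$
1+\gamma(-1)^{\mathbf z\cdot\mathbf v}=1+\exp(\log\gamma+i\pi\,\mathbf z\cdot\mathbf v). \tag{2}
$$

Thus **applying $I+D$ adds one hidden neuron**.

A stabilizer group $\mathbf S$ is an Abelian group of Pauli operators not containing $-I$, so its elements have $\alpha=\pm1$. If it has $m$ independent generators, it has $2^m$ elements and fixes a code space of dimension $2^{n-m}$ [12, Sec. 10.5]. When $m=n$, a nonzero fixed vector is called a *stabilizer state*. On zero qubits, this means a nonzero scalar.

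As in Ref. [4], a *code state* is specified by adjoining $n-m$ commuting logical Pauli operators, with chosen signs, to obtain $n$ independent generators. It is therefore a stabilizer state, and the $2^{n-m}$ choices of signs give a basis of the code space.

If logical operators are not supplied, linear algebra over $\mathbb F_2$ finds some in time $O(n^3)$. Let $A$ be the *flip matrix*, whose rows record the qubits flipped by each generator, and let $p$ be its rank. The vectors $\mathbf z$ for which $Z^{\mathbf z}$ commutes with $\mathbf S$ form $\ker A$, of dimension $n-p$. Those with $\pm Z^{\mathbf z}\in\mathbf S$ form a subspace of dimension $m-p$. A basis of a complement gives the $n-m$ operators.

**Problem 1** ([4]). Given independent generators of a stabilizer group, compute in polynomial time an RBM that exactly represents a chosen code state.

## III. Removing One Qubit from a Stabilizer State

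**Lemma 2.** Let $|\psi\rangle$ be a stabilizer state on $n\ge1$ qubits. There are a qubit $j$, a number $\lambda\in\{1,i\}$, a diagonal Pauli operator $D$ and a stabilizer state $|\varphi\rangle$ on the other qubits such that

$$
2|\psi\rangle=(I+D)\Big[\big(|0\rangle+\lambda|1\rangle\big)_j\otimes|\varphi\rangle\Big]. \tag{3}
$$

*Proof.* The stabilizer group $\mathbf S$ of $|\psi\rangle$ has $2^n$ elements, so two of them flip the same subset of the first $n-1$ qubits. Their product $P\ne I$ flips at most one qubit. Let $j$ be that qubit or, if $P$ is diagonal, any qubit where $P$ has a factor $Z$. Choose $Q$, $\lambda$ and $D$ as follows.

| Factor of $P$ at $j$ | $Q$ | $\lambda$ | $D$ |
|:-:|:-:|:-:|:-:|
| $Z$ | $X_j$ | $1$ | $P$ |
| $Y$ | $X_j$ | $1$ | $PQ$ |
| $X$ | $Y_j$ | $i$ | $PQ$ |

In each row, $Q$ anticommutes with $P$, the $+1$ eigenvector of $Q$ on qubit $j$ is $|0\rangle+\lambda|1\rangle$, and $D$ is diagonal.

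Put $|\chi\rangle=(I+Q)|\psi\rangle$. Since $Q$ fixes $|\chi\rangle$, we have $|\chi\rangle=(|0\rangle+\lambda|1\rangle)_j\otimes|\varphi\rangle$ for some vector $|\varphi\rangle$, and $D|\chi\rangle=P|\chi\rangle=(I-Q)|\psi\rangle$. Hence

$$
(I+D)|\chi\rangle=(I+Q)|\psi\rangle+(I-Q)|\psi\rangle=2|\psi\rangle .
$$

This is Eq. (3), and it shows that $|\varphi\rangle\neq0$.

Finally, the elements of $\mathbf S$ commuting with $Q$ form a subgroup $\mathbf S'$ of index two. Each fixes $|\chi\rangle$ and has $I$ or $Q$ at qubit $j$, so deleting that factor leaves a Pauli operator fixing $|\varphi\rangle$. Deletion is a homomorphism on $\mathbf S'$, and it is injective because $Q\notin\mathbf S$. Thus $|\varphi\rangle$ is fixed by a stabilizer group of order $2^{n-1}$. ∎

## IV. RBM Representation of an Arbitrary Code State

By Eqs. (2) and (3), an RBM for $|\varphi\rangle$ becomes an RBM for $|\psi\rangle$ when we add the visible neuron $v_j$, with bias $\log\lambda$, and one hidden neuron. By induction, **every stabilizer state is represented by an RBM with $n$ hidden neurons**. With the qubits numbered in order of removal,

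$$
\psi(\mathbf v)\;\propto\;\prod_{j=1}^{n}\lambda_j^{v_j}\Big[1+\gamma_j(-1)^{\,v_j+\sum_{l>j}z_{jl}v_l}\Big], \tag{4}
$$

where $\lambda_j\in\{1,i\}$, $\gamma_j\in\{\pm1,\pm i\}$ and $z_{jl}\in\{0,1\}$. The term $v_j$ appears in the $j$th bracket because $D$ always has a factor $Z$ at the removed qubit. Existence is now proved, and it remains to count resources.

*Saving one neuron.* If $\gamma_j$ is real, then for given later bits the $j$th bracket is nonzero for exactly one value of $v_j$. So if all $\gamma_j$ are real, $|\psi\rangle$ is a computational basis vector. Otherwise, take the last $j$ with $\gamma_j=\pm i$. The later brackets force $(v_{j+1},\dots,v_n)$ to be a single string, found by back substitution. On that string, the $j$th bracket is

$$
1\pm i(-1)^{v_j}=(1\pm i)(\mp i)^{v_j}, \tag{5}
$$

so it can be absorbed into the visible bias $a_j$.

Written in terms of generators, the construction reads as follows.

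> **Algorithm 1.** *Input:* $n$ independent generators of a stabilizer group on $n$ qubits. *Output:* RBM parameters for the state they fix.
>
> While qubits remain:
>
> 1. Multiply generators together until one of them, $P$, flips at most one qubit.
> 2. Choose $j$, $Q$, $\lambda$ and $D=\gamma Z^{\mathbf z}$ as in Lemma 2. Set $a_j=\log\lambda$, and add a hidden neuron with bias $\log\gamma$ and weights $i\pi\mathbf z$.
> 3. Remove $P$ from the list. Multiply by $P$ each remaining generator that anticommutes with $Q$. Delete the factor at qubit $j$ from every generator, keeping the signs.
>
> At the end, absorb the last neuron with $\gamma=\pm i$, if there is one, by Eq. (5).

Just before the deletion in step 3, the list consists of $n-1$ independent elements of $\mathbf S'$. They generate $\mathbf S'$, so the next round starts with generators for $|\varphi\rangle$.

*Running time.* Steps 2 and 3 take $O(n^2)$ bit operations per round, and the final absorption takes $O(n^2)$. Step 1 is Gaussian elimination on the square flip matrix. Once every nonzero row has a pivot, meaning a $1$ alone in its column, the matrix has a zero row or is a permutation matrix. In both cases some generator serves as $P$.

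The elimination costs $O(n^3)$ and is needed in full only once. Indeed, $P$ flips no qubit other than $j$, so step 3 merely deletes one row and one column of the flip matrix. At most one remaining row loses its pivot. If that row is still nonzero, one pivot operation, costing $O(n^2)$, gives it a new pivot and preserves the others. We have proved the following.

**Theorem 3.** Every code state of an $n$-qubit stabilizer code is represented exactly by an RBM with at most $n$ hidden neurons, and with at most $n-1$ if it is not a computational basis vector. The weights lie in $\{0,i\pi\}$ and the biases are integer multiples of $i\pi/2$. The parameters can be computed from the generators in $O(n^3)$ bit operations.

This implies the bound of Ref. [4] in every case. With $p$ the rank of the flip matrix of the $n$ generators, that bound is

$$
\frac{p(p-1)}2+(n-p)=n-1+\frac{(p-1)(p-2)}2 .
$$

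It is always at least $n-1$, and it equals $n$ for a computational basis vector, where $p=0$.

**Example 4** (The $[[5,1,3]]$ code). The logical $X$ eigenstate treated in Ref. [4] is fixed by the cyclic shifts of $XZIIZ$. In each round we may take the first listed generator as $P$.

| $j$ | Generators on qubits $j,\dots,5$ | $Q$ | $D$ |
|:-:|:--|:-:|:-:|
| 1 | $XZIIZ,\ ZXZII,\ IZXZI,\ IIZXZ,\ ZIIZX$ | $Y_1$ | $iZ_1Z_2Z_5$ |
| 2 | $YZIZ,\ ZXZI,\ IZXZ,\ ZIZY$ | $X_2$ | $-iZ_2Z_3Z_5$ |
| 3 | $-YZZ,\ ZXZ,\ ZZX$ | $X_3$ | $iZ_3Z_4Z_5$ |
| 4 | $YI,\ IY$ | $X_4$ | $-iZ_4$ |
| 5 | $Y$ | $X_5$ | $-iZ_5$ |

Here Eq. (5) absorbs both of the last two neurons, leaving

$$
\psi(\mathbf v)\propto i^{\,v_1+v_4+v_5}\big[1+i(-1)^{v_1+v_2+v_5}\big]\big[1-i(-1)^{v_2+v_3+v_5}\big]\big[1+i(-1)^{v_3+v_4+v_5}\big].
$$

As a check, the identity $1\pm i(-1)^s=(1\pm i)\,i^{\mp s^2}$ turns this into a multiple of $(-1)^{v_1v_2+v_2v_3+v_3v_4+v_4v_5+v_5v_1}$. This is the wave function found in Ref. [4], now with three hidden neurons instead of five.

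**Example 5** (Toric code). The state on the $2\times2$ torus treated in Ref. [4] has generators

$$
\begin{gathered}
X_1X_5X_6X_8,\quad X_2X_6,\quad X_3X_6X_7X_8,\quad X_4X_8,\\
Z_1Z_5,\quad Z_1Z_2Z_3Z_6,\quad Z_3Z_7,\quad Z_1Z_3Z_4Z_8 .
\end{gathered}
$$

Take the diagonal generators in turn as $P$, with $j=5,6,7,8$. Each gives a neuron with $D=P$, and no other generator anticommutes with $Q=X_j$. The generators that remain are $X_1,\dots,X_4$, each of which contributes the constant $i^{v_j}[1+i(-1)^{v_j}]=1+i$. We recover the four-neuron network of Ref. [4].

## V. Conclusions and Discussions

The RBM representation of stabilizer code states follows from one fact: every stabilizer state on $n\ge1$ qubits has a nontrivial stabilizer that flips at most one qubit. That stabilizer lets us remove a qubit at the price of one hidden neuron. The neuron imposes a parity constraint when $\gamma$ is real and a phase when $\gamma$ is imaginary.

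We leave two questions open.

1. What is the smallest number of hidden neurons that suffices for all stabilizer states? Expanding Eq. (1) gives a sum of $2^M$ product states, so the Schmidt rank across any cut is at most $2^M$. A state containing $\lfloor n/2\rfloor$ Bell pairs therefore needs $M\ge\lfloor n/2\rfloor$, and Theorem 3 is optimal up to a factor of about two.
2. The products in step 3 can enlarge the supports of the generators, so a neuron may have many connections even when the code is local. For which codes can the qubits be removed in an order that keeps the network sparse?
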